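# The Minimum Energy of Clustered Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered wireless federated learning (CWFL), clients reach their cluster-heads over Gaussian multiple access channels, and the heads exchange signals over noisy links. The convergence theorem stated for CWFL gives mean-square error $O(1/T)$ after $T$ steps, using transmit energy proportional to $T$. We determine how much energy this rate requires. For model dimension $d$ and noise variance $\sigma^2$, the threshold for each client is $d\sigma^2\ln T$. The constant is exact, and it does not depend on the condition number, the heterogeneity, the power limit or the network. We approach it whenever the losses are twice differentiable at the optimum, which is true for almost every linear tilt of any smooth strongly convex problem. Every head still attains the minimax error constant of a central server that sees all the data. The links between heads are strictly more expensive than the uplinks: on a tree, the two directions of an edge together need between $(2d+1)\sigma^2\ln T$ and $(2d+2)\sigma^2\ln T$.

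## I. Introduction

Federated learning (FL) lets wireless devices train a common model while their data stay local. Such devices often run on batteries, so a convergence rate should be judged together with the energy transmitted to obtain it.

Over-the-air (OTA) FL aggregates analog updates by superposition. With a central server, the COTAF pre-coder [2] gives error $O(1/T)$ for smooth strongly convex losses. Device-to-device versions are studied in [3]. Madhan-Sohini, Dominic, Shah and Prasad [1] proposed CWFL, which lies between these designs: $C$ cluster-heads aggregate over the air and then mix their models over noisy links. Their main theorem states an $O(1/T)$ bound for each cluster, with $O(C^2)$ channel uses in every round.

Later work has the same order of convergence. Zheng, Liu and Zhang [4] treat fading uplinks and error-free links between heads. For the network-average model, their leading term is $4(\bar\alpha^2+\zeta^2)/(\mu^2T)$. Here $\mu$ is the strong convexity constant, $\bar\alpha^2$ bounds the variance of the averaged stochastic gradient, and $\zeta^2$ is the OTA aggregation error. Zhao and Liu [5] obtain $O(1/T)$ over noisy links by gradient tracking. All these methods keep transmitting at non-vanishing power, so their energy grows at least linearly in $T$.

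Over error-free digital links, logarithmic cost is known. Accuracy $\delta$ needs $\Omega(d\log(1/\delta))$ bits per node, and $O(d\kappa\log\kappa\log(1/\delta))$ bits suffice at condition number $\kappa$ [6], [7]. With Lipschitz Hessians, a local quantized Newton method uses $O(d^2\log(d\kappa)\log(1/\delta))$ bits [8]. Stochastic gradients are treated in [9]. Limits for learning over Gaussian channels with a single receiver appear in [10], [11], and exact energy limits are known for conveying a given source [12], [13]. We are not aware of an exact energy limit for federated optimization.

**Contributions:** We give a coded scheme for the network of [1], called minimum-energy CWFL (ME-CWFL), and lower bounds for all schemes on that network.

- **Client energy.** For $0<s\le1$, the threshold for error $O(T^{-s})$ is $s\,d\sigma^2\ln T$ per client, for almost every linear tilt of every instance. One scheme approaches it at all clients at once. Simultaneous transmission cannot lower it.
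- **Cluster-head energy.** For error $O(1/T)$, ME-CWFL spends $(2d+2+\varepsilon)\sigma^2\ln T$ per edge of a spanning tree. The cut-set bound asks only for the coefficient $2d$. We prove that $2d+1$ is necessary on a tree.
- **No loss of accuracy.** On every instance, every head has error at most $\bar\alpha^2/(\mu^2T)+o(1/T)$. The whole run takes $O(\ln^2T)$ channel uses, and the gradients need not be bounded.

Several of our tools are borrowed. Quantizing on shrinking grids goes back to [6], and learning the Hessian at the optimum to save communication is the theme of [14]. Nested checks with repetition are due to Schulman [15]; see also [16]. Free silence combined with rare, loud alarms is standard in feedback coding, for example in [17]. The median-of-means estimator is from [18].

## II. System Model

There are $K$ clients with losses $f_k:\mathbb R^d\to\mathbb R$. The goal is the minimizer $\theta^*$ of $F=\frac1K\sum_kf_k$. The clients form $C$ non-empty clusters, each with a head. The heads form a connected undirected graph, which in [1] is the support of the mixing matrix $\mathbf W$.

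### A. Wireless Federated Learning in Clusters

Training lasts $T$ steps. In each step, client $k$ may compute one stochastic gradient $g_k(\theta,\omega)$ at a point of its choice, with a fresh independent mini-batch $\omega$. A communication round follows every $E$ steps. In a round, head $c$ receives

$$y_c=\sum_{k\text{ in cluster }c}s_k+w_c,\qquad y_{jc}=s_{jc}+w_{jc}\quad\text{from each neighbouring head }j. \tag{1}$$

All vectors lie in $\mathbb R^d$. The noises are independent, with laws $\mathcal N(0,\sigma_c^2I)$ and $\mathcal N(0,\sigma_{jc}^2I)$. We require $\|s_k\|^2\le P_1$ and $\|s_{jc}\|^2\le P_2$ surely, and put $P=\min(P_1,P_2)>0$. As in [1], each round ends with an error-free downlink from each head to its own clients. The downlink is not charged.

A *link* $e$ is the uplink of one client or one direction of an edge between heads. Its noise variance is $\sigma_e^2$, and its *normalized energy* is

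$$\mathcal E_e=\sigma_e^{-2}\,\mathbb E\sum_{\text{rounds}}\|\text{input of }e\|^2 .$$

A *scheme* is any measurable rule by which the nodes choose query points, inputs and outputs $\theta_c^T$ from their own observations and a shared random seed. It may depend on $T$ and on the *system parameters*: the network, $d$, $E$, the noise levels, the power limits and the constants below.

### B. Assumptions and the CWFL Bound

An *instance* satisfies three conditions.

1. Each $f_k$ is $L$-smooth and $\mu$-strongly convex.
2. $\mathbb E g_k(\theta,\omega)=\nabla f_k(\theta)$ and $\mathbb E\|g_k(\theta,\omega)-\nabla f_k(\theta)\|^2\le\alpha_k^2$.
3. $\|\nabla f_k(0)\|\le G$.

These are the assumptions of [1], except that the gradient bound is needed only at the starting point. Write $\kappa=L/\mu$ and $\bar\alpha^2=K^{-2}\sum_k\alpha_k^2$.

An instance is *regular* if each $\nabla f_k$ is differentiable at $\theta^*$. *Tilting* client $k$ by $b\in\mathbb R^d$ adds $\langle b,\cdot\rangle$ to $f_k$ and $b$ to $g_k$. We consider only tilts that preserve condition 3.

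For any instance and any $k$, Lebesgue-almost every tilt is regular. Indeed, by Rademacher's theorem the set $N$ on which some gradient is not differentiable is null. The tilted minimizer solves $\nabla F(\theta)=-b/K$. It therefore lies in $N$ only if $b\in-K\nabla F(N)$, which is a Lipschitz image of a null set.

For a cluster with $K_c$ clients, Theorem 1 of [1] states the error bound

$$\frac{2\max\big(4Q_1,\ \mu^2\gamma\|\theta^0-\theta^*\|^2\big)}{\mu^2(T+\gamma-1)},\qquad Q_1\ge\frac1{K_c^2}\sum_{k\text{ in }c}\alpha_k^2+8E^2G^2+\frac{4d\sigma_c^2E^2G^2}{P_1K_c^2}, \tag{2}$$

where $\gamma=\max(E,12\kappa)$. We use (2) only as a benchmark, for the following reason. The printed decoding rule of [1] is $\tilde\theta_c+\sum_jW(c,j)\tilde\theta_j$ plus centred noise, and its weights sum to two. Since the step sizes vanish, convergence of all heads under that rule would force $\theta^*=2\theta^*$. Nothing below relies on the proof in [1].

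Constants in $O(\cdot)$ depend only on the system parameters. Constants in $O_\ell(\cdot)$ and $o(\cdot)$ may also depend on a design parameter $\ell\ge2$, which is fixed while $T$ grows.

## III. Minimum-Energy Clustered Wireless Federated Learning

ME-CWFL has two phases. Phase 1 locates $\theta^*$ within $T^{-1/2}\ln^3T$. It uses almost all the energy and almost none of the samples. Phase 2 removes the logarithmic factor, using almost all the samples and almost none of the energy.

### A. Signalling

The schedule is a fixed sequence of *slots*. In each slot one link carries a symbol or stays silent, and all other links are idle.

**Lemma 1.** Let $M\ge1$, $p,p'\in(0,1)$ and $\lambda=1+\sqrt{2\ln(1/p)}+\sqrt{2\ln(1/p')}$. Each link has a code with $M$ symbols that obeys the power limit and takes $\lceil\lambda^2(4\ln M+\sigma_e^2/P)\rceil$ rounds. A symbol costs normalized energy $\lambda^2$, and silence costs nothing. The receiver *hears* a set of symbols. It misses the transmitted symbol with probability at most $p'$. It hears any given symbol that was not transmitted with probability at most $p$.

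*Proof.* Let $n$ be $d$ times the number of rounds. Draw $\phi_1,\dots,\phi_M$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For $i\ne j$, Hoeffding's inequality gives
$$\Pr(\langle\phi_i,\phi_j\rangle>1/\lambda)\le e^{-n/(2\lambda^2)}\le M^{-2}.$$
So some choice has all these inner products at most $1/\lambda$.

Send $\lambda\sigma_e\phi_i$ for symbol $i$. The power per round is at most $P$. Symbol $j$ is heard if the received vector $y$ satisfies $\langle y,\phi_j\rangle/\sigma_e>1+\sqrt{2\ln(1/p)}$. This statistic is Gaussian with unit variance. Its mean is $\lambda$ if $j$ was sent, and at most $1$ otherwise. The Gaussian tail bound finishes the proof. ∎

To decode a slot, the receiver outputs the heard symbol if there is exactly one, and silence otherwise. With $p=q/(2M)$ and $p'=q/2$, the *slot error* is at most $q$, and a symbol costs

$$\Big(1+\sqrt{2\ln(2M/q)}+\sqrt{2\ln(2/q)}\Big)^2. \tag{3}$$

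Fix a rooted spanning tree of the heads. In a *summation of range $Z$*, each client sends an integer vector clipped to $[-Z,Z]^d$, or a special overflow symbol. The heads pass partial sums up the tree and the total back down. Any sum containing an overflow is an overflow. Each uplink and each direction of each tree edge is used once, with $M=(2KZ+1)^d+1$ symbols.

To define the nodes' behaviour after decoding errors, we read unexpected silence as zero, ignore the value of an unexpected symbol, and clip partial sums to the alphabet.

### B. Phase 1 without Channel Errors

Put
$$\rho=e^{-\ell},\qquad r_j=\frac G\mu\rho^j,\qquad \Delta_j=\frac{\mu r_{j+2}}{64\sqrt d}.$$
Let $J$ be the least integer with $r_J\le T^{-1/2}\ln^3T$. For large $T$,

$$\frac{\ln T}{3\ell}\le J\le\frac{\ln T}{2\ell}. \tag{4}$$

Let $\mathsf Q_j$ round to the nearest point of $(\Delta_j/\sqrt d)\mathbb Z^d$, so that its error is at most $\Delta_j/2$. Grid points are sent by their integer coordinates. An *estimate* $\tilde g_k(x)$ is the coordinatewise median of $\lceil24\ln T\rceil$ averages, each of $\lfloor T/\ln^4T\rfloor$ stochastic gradients at $x$.

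Phase 1 has stages $j=0,\dots,J-1$. At the start of stage $j$, all nodes know a point $x_j$, and client $k$ holds an affine model of its gradient,
$$m_k(x)=h_k+A_k(x-x_j).$$
All nodes know the average model $\bar m=\frac1K\sum_km_k$. Initially $x_0=0$, $h_k=0$ and $A_k=0$. Let $\mathcal B_j$ be the closed ball of radius $r_j$ about $x_j$, and let $\Pi_j$ be the projection onto it.

*Fast step.* Let $x'$ minimize $\|\bar m\|$ over $\mathcal B_j$, taking the minimizer closest to $x_j$. Client $k$ computes $u_k=\tilde g_k(x')-m_k(x')$. In a summation of range $\lceil16de^\ell\rceil$, it sends $\mathsf Q_j(u_k)$ if $\|u_k\|\le\mu r_{j+1}/4$, and overflow otherwise. The step is *accepted* if there is no overflow and $\|\bar m(x')\|\le\mu r_{j+1}/4$. In that case $x_{j+1}=x'$, the vector $h_k$ becomes $m_k(x')+\mathsf Q_j(u_k)$, and $A_k$ is kept.

*Slow step.* The slots of this step are silent if the fast step was accepted. Otherwise define, for $x\in\mathcal B_j$,
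$$\hat g_k(x)=h_k+\mathsf Q_j(\tilde g_k(x)-h_k).$$
One summation of range $\lceil192\kappa de^{2\ell}\rceil$ gives all nodes the average $\hat g(x)$. Starting from $x_j$, they perform $\lceil\kappa(\ell+1)\rceil$ iterations $x\leftarrow\Pi_j(x-\hat g(x)/L)$ and call the result $x_{j+1}$. With $d+2$ more summations they set
$$A_ke_i\leftarrow\frac{\hat g_k(x_j+r_je_i)-\hat g_k(x_j)}{r_j}\quad(i=1,\dots,d),\qquad h_k\leftarrow\hat g_k(x_{j+1}),$$
where $e_i$ is the $i$-th coordinate vector.

In both steps, the totals determine the new average model. A stage has $N_0=O(\ell)$ slots. The fast slots have $\ln M=d\ell+O(1)$, and the slow slots have $\ln M=O(\ell)$.

### C. Audits

Each node keeps a *record* of what it sent or decoded in each slot of the stages. A head copies its record to its clients on the downlink. A set of stages is *matched* if the two ends of every link have equal entries for those stages.

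Let $D=\lceil\log_2J\rceil$ and $q_i=\ell^{-2}4^{-i}$. A *block of level $i$* is a non-empty set of the form $[t2^i,(t+1)2^i)\cap\{0,\dots,J-1\}$ with $t$ an integer. Each stage is first run with slot error $q_0/N_0$. Then every block of level $1\le i\le D$ that ends with this stage is audited, in increasing order of $i$. An audit has three parts.

1. *Compare.* Each head sends to each tree neighbour, as one symbol, its list of entries for their two common links in the block. A head objects if it does not hear its own list from that neighbour. A client objects if its uplink entries differ from those of its head, which it sees on the downlink.
2. *Alarm.* The logical OR of the objections is passed up and down as in a summation. The alphabet has one symbol, and silence means no objection.
3. *Repeat.* Each head whose OR is true, together with its clients, erases the block and runs its stages again without inner audits. The other nodes stay silent and keep their records.

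An audit of level $i$ has at most $N_i=O(2^i\ell)$ slots. Its comparisons use $p=p'=q_i/N_i$, and its other slots have error $q_i/N_i$.

Phase 1 ends with one more audit, of all $J$ stages. In this *final audit*, comparisons use $p=(T\ln T)^{-1/2}$ and $p'=\ln^{-2}T$, and the other slots have error $T^{-2}$.

Time is reserved for all slots and estimates, whether or not they are used. If a repeated summation calls for an estimate at the same point as before, the client reuses its earlier estimate.

### D. Phase 2

Put
$$n=\lceil\sqrt{\ln T}\rceil,\quad n_0=\lceil4\kappa\ln\ln T\rceil,\quad m=\Big\lfloor\frac{T(1-1/\ln T)}{n}\Big\rfloor,\quad \nu_i=\kappa+\max(i-n_0,0).$$
Start from $z_0=x_J$. In iteration $i=0,\dots,n-1$, client $k$ averages $m$ fresh stochastic gradients at $z_i$ and subtracts $h_k$. It rounds each coordinate at random, without bias, to an adjacent point of $T^{-1/2}\mathbb Z$. A summation of range $\lceil\ln^8T\rceil$, with slot error $\ln^{-10}T$, yields the average of these vectors. Adding the known average of the $h_k$ gives a vector $\bar g_i$, and

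$$z_{i+1}=\Pi_J\Big(z_i-\frac{\bar g_i}{\mu\nu_{i+1}}\Big). \tag{5}$$

> **Algorithm 1: ME-CWFL**
>
> **Input:** horizon $T$, parameter $\ell$, a spanning tree of the heads.
> **Output:** $\theta_c^T$ at every head $c$.
>
> 1. For $j=0,\dots,J-1$: run the fast step, run the slow step if needed, and audit the blocks that end at $j$.
> 2. Run the final audit.
> 3. Run the $n$ iterations (5).
> 4. Each head outputs the projection of its $z_n$ onto $\{\|\theta\|\le G/\mu\}$.

## IV. Convergence of ME-CWFL

**Theorem 1.** For every $\varepsilon>0$ there are $\ell$ and $T_0$, depending only on $\varepsilon$ and the system parameters, with the following properties. For $T\ge T_0$, ME-CWFL finishes within $T$ steps, obeys the power limits and uses $O_\ell(\ln^2T)$ rounds.

(a) On every instance, every link has $\mathcal E_e=O_\ell(\ln T)$, and every head satisfies

$$\mathbb E\|\theta_c^T-\theta^*\|^2\le\frac{\bar\alpha^2}{\mu^2T}+O_\ell\Big(\frac{\ln\ln T}{T\sqrt{\ln T}}\Big). \tag{6}$$

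(b) On every regular instance,

$$\limsup_{T\to\infty}\frac{\mathcal E_e}{\ln T}\le\begin{cases}d+\varepsilon&\text{on each uplink},\\ d+1+\varepsilon&\text{on each direction of each tree edge.}\end{cases} \tag{7}$$

The remaining links are not used.

*Proof.* The claims on time and rounds follow from Lemmas 3 and 4 below, because $nm\le T-T/\ln T$. The power limits hold by Lemma 1.

By Lemmas 2 and 3, Phase 1 ends with matched records and with (8), except with probability $O_\ell(1/(T\ln T))$. Strong convexity gives $\|\theta^*\|\le G/\mu$. So the last projection never increases the error, and the output is always within $2G/\mu$ of $\theta^*$. The exceptional event therefore contributes $O_\ell(1/(T\ln T))$ to the mean-square error. On its complement, Lemma 4 gives (6).

Phase 2 spends $o(\ln T)$. For Phase 1 we use (10). The number $S$ of slow steps is at most $J$, which gives the energy bound in (a). On a regular instance, Lemma 2 shows that $\mathbb ES$ stays bounded as $T\to\infty$. Then (4) and (10) give
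$$\limsup_{T\to\infty}\frac{\mathcal E_e}{\ln T}\le d+\mathbf 1\{e\text{ joins two heads}\}+O\Big(\sqrt{\tfrac{\ln\ell}{\ell}}\Big).$$
Choose $\ell$ so that the last term is at most $\varepsilon$. ∎

The coefficient $d$ has a simple source. A fast step shrinks the radius by a factor $e^{-\ell}$ using about $d\ell$ nats, and each nat costs normalized energy about $2$. Everything that depends on the conditioning is paid only finitely often. We now prove the three lemmas.

Records are finite strings, so each summation of the $J$ stages has finitely many possible query points. Since estimates are reused, we may regard them as drawn in advance, independently for each client, summation and point, and independently of the channel noise. The *ideal run* is the execution of Section III-B with these estimates and no decoding errors. Let $S$ be its number of slow steps.

**Lemma 2 (ideal run).** With probability $1-O_\ell(T^{-2})$, the ideal run ends with

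$$\|x_J-\theta^*\|\le r_J,\qquad\|h_k-\nabla f_k(x_J)\|\le\mu r_J\quad\text{for all }k. \tag{8}$$

If the instance is regular, then on the same event $S$ is at most a constant that does not depend on $T$.

*Proof. Estimates.* Let $m'=\lfloor T/\ln^4T\rfloor$. By Chebyshev's inequality, a coordinate of one average is off by more than $2\alpha_k/\sqrt{m'}$ with probability at most $1/4$. By Hoeffding's inequality, the median is off by more than this with probability at most $T^{-3}$.

The ideal run uses $O_\ell(\ln T)$ estimates, each at a point determined by earlier summations. So with probability $1-O_\ell(T^{-2})$, all of them have error $O(T^{-1/2}\ln^2T)$. Since $r_J>\rho T^{-1/2}\ln^3T$, this error is at most $\Delta_{J-1}/2$ for large $T$. We work on this event.

*Invariant.* We show by induction that $\theta^*\in\mathcal B_j$, and that $\|h_k-\nabla f_k(x_j)\|$ is at most $\mu r_0$ for $j=0$ and at most $\Delta_{j-1}$ for $j\ge1$. Note that $\Delta_{j-1}\le\mu r_j$. The case $j=0$ follows from conditions 1 and 3.

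If the fast step is accepted, then
$$\|\nabla F(x')\|\le\|\bar m(x')\|+\max_k\|u_k\|+\Delta_j/2\le\mu r_{j+1}.$$
Strong convexity gives $\|x'-\theta^*\|\le r_{j+1}$. The new $h_k$ differs from $\nabla f_k(x')$ by one estimation error and one rounding error, hence by at most $\Delta_j$.

In a slow step, $\|\tilde g_k(x)-h_k\|\le\Delta_j/2+Lr_j+\mu r_j\le3Lr_j$ at each query point. So no clipping occurs, and $\|\hat g_k(x)-\nabla f_k(x)\|\le\Delta_j$. For $0<\eta\le1/L$, the function $\frac12\|x\|^2-\eta F(x)$ is convex and $(1-\eta\mu)$-smooth. Hence

$$\|x-\eta\nabla F(x)-\theta^*\|\le(1-\eta\mu)\|x-\theta^*\|. \tag{9}$$

Each iteration thus multiplies the distance to $\theta^*$ by at most $1-1/\kappa$ and adds at most $\Delta_j/L$. The final distance is at most $e^{-\ell-1}r_j+\Delta_j/\mu\le r_{j+1}$. This proves the invariant, and with it (8).

*Regular instances.* Write
$$\nabla f_k(x)=\nabla f_k(\theta^*)+H_k(x-\theta^*)+R_k(x),$$
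where $H_k$ is the derivative of $\nabla f_k$ at $\theta^*$. Put $\beta=\mu\rho/(256\sqrt d)$. Choose $j_0\ge1$ so that $\|R_k(x)\|\le\beta\|x-\theta^*\|$ for all $k$ whenever $\|x-\theta^*\|\le2r_{j_0}$. This choice does not involve $T$. For $j\ge j_0$ we have $\|R_k\|\le2\beta r_j$ on $\mathcal B_j$.

Suppose a slow step occurs at a stage $j\ge j_0$. Each column of the new $A_k-H_k$ has norm at most
$$4\beta+2\Delta_j/r_j\le\mu\rho/(32\sqrt d).$$
Hence $\|A_k-H_k\|\le\mu\rho/32$. At any later stage $t$ that starts with these matrices, every $x\in\mathcal B_t$ satisfies
$$\|m_k(x)-\nabla f_k(x)\|\le\Delta_{t-1}+\frac{\mu\rho}{32}r_t+4\beta r_t\le\frac{\mu r_{t+1}}{16}.$$
So $\|u_k\|\le\mu r_{t+1}/16+\Delta_t/2\le\mu r_{t+1}/4$. Also $\|\bar m(x')\|\le\|\bar m(\theta^*)\|\le\mu r_{t+1}/16$. The fast step is therefore accepted, and the matrices are kept. By induction no further slow step occurs, so $S\le j_0+1$. ∎

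**Lemma 3 (cost of channel noise).** With probability $1-O_\ell(1/(T\ln T))$, Phase 1 ends with the records of the ideal run. It uses $O_\ell(\ln^2T)$ rounds and $o(T/\ln T)$ steps. Its normalized energy on link $e$ is at most

$$J\big(2d\ell+O(\sqrt{\ell\ln\ell})\big)+O(\ell^2)\,\mathbb ES+\mathbf 1\{e\text{ joins two heads}\}\ln T+o(\ln T). \tag{10}$$

*Proof. Matched records are correct.* Every entry that a node records as sent is the one prescribed by its earlier entries. For a client, the prescription also uses its estimates and its head's earlier entries. A repetition preserves this property, because it overwrites only the latest entries and a head repeats together with its clients. By induction over slots, if all stages up to some point are matched, their records are those of the ideal run.

*Ordinary audits.* Given any past, the first run of a stage is unmatched with probability at most $q_0$.

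Call an audit *clean* if every comparison gives the right verdict and every other slot is decoded correctly. Given any past, an audit of level $i$ is clean with probability at least $1-q_i$, by Lemma 1. A clean audit leaves its block matched, and it triggers a repetition only if the block was unmatched.

So a block of level $i$ is unmatched just after its audit with probability at most $q_i$. Just before its audit, it consists of at most two blocks of level $i-1$, so it is unmatched with probability at most $2q_{i-1}$. Hence the probability that any node repeats it is at most $2q_{i-1}+q_i=9q_i$.

By Lemma 1, a comparison or an alarm costs $O(i+\ln\ell)$, whatever the length of the list. By (3), a repetition costs $O(2^i\ell(\ell+i))$. There are at most $2^{1-i}J$ blocks of level $i$. The expected cost of all ordinary audits on a link is therefore at most
$$\sum_{i=1}^D2^{1-i}J\cdot O\big(i+\ln\ell+q_i2^i\ell(\ell+i)\big)=O(J\ln\ell).$$

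*First runs.* By (3), the fast step of a stage costs $2d\ell+O(\sqrt{\ell\ln\ell})$ per link. The slow step costs $O(\ell^2)$ if it is run.

The binary expansion of $j$ splits the stages before $j$ into blocks of distinct levels. None of these blocks has changed since its own audit, or since its first run if its level is $0$. So the first run of stage $j$ differs from the ideal run with probability at most $q_0+\sum_{i\ge0}q_i\le3\ell^{-2}$. The slow slots of all first runs thus have expected cost $O(\ell^2)\,\mathbb ES+O(J)$.

*Final audit.* Suppose the stages are unmatched when this audit begins. If an uplink is unmatched, its client objects. Otherwise some tree edge has different lists at its two ends. Both heads fail to object only if each hears a specified symbol that was not sent. The two noises are independent, so this has probability at most $p^2=1/(T\ln T)$. The other slots are all decoded correctly except with probability $O_\ell(T^{-2}\ln T)$. This proves the first claim.

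A final comparison costs
$$\big(1+\sqrt{\ln(T\ln T)}+2\sqrt{\ln\ln T}\big)^2=\ln T+o(\ln T),$$
and only heads pay it. An alarm or a repetition occurs with probability at most
$$q_D+2C\ln^{-2}T+O_\ell(T^{-2}\ln T)=O_\ell(\ln^{-2}T),$$
because $q_D\le J^{-2}$. It then costs $O_\ell(\ln^2T)$, so its expected cost is $O_\ell(1)$. Adding all contributions gives (10).

*Time.* The lists in an audit of level $i$ have $\ln M=O_\ell(2^i)$. By Lemma 1, that audit takes $O_\ell(i2^i)$ rounds. All first runs and ordinary audits take $O_\ell(JD^2)$ rounds, and the final audit takes $O_\ell(\ln^2T)$. Each stage is scheduled $D+2$ times, so estimates take $O_\ell(JD\,T/\ln^3T)=o(T/\ln T)$ steps. ∎

**Lemma 4 (refinement).** Phase 2 uses $o(\ln T)$ normalized energy per link and $o(\ln T)$ rounds. Given any outcome of Phase 1 with matched records and (8), every head has
$$\mathbb E\|z_n-\theta^*\|^2\le\frac{\bar\alpha^2}{\mu^2T}+O\Big(\frac{\ln\ln T}{T\sqrt{\ln T}}\Big).$$

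*Proof.* Each of the $O(n)$ slots has $\ln M=O(\ln\ln T)$. It costs $O(\ln\ln T)$ and takes $O((\ln\ln T)^2)$ rounds. This proves the first claim.

First consider (5) without clipping or decoding errors. Given the past, $\bar g_i$ has mean $\nabla F(z_i)$ and variance at most $v=\bar\alpha^2/m+d/T$. By (9), $\delta_i=\mathbb E\|z_i-\theta^*\|^2$ satisfies
$$\delta_{i+1}\le\Big(1-\frac1{\nu_{i+1}}\Big)^2\delta_i+\frac v{\mu^2\nu_{i+1}^2}.$$
Since $0\le\nu_{i+1}-1\le\nu_i$, we have $(\nu_{i+1}-1)^2/\nu_i+1\le\nu_{i+1}$. Induction then gives
$$\delta_i\le(1-1/\kappa)^{2\min(i,n_0)}r_J^2+\frac v{\mu^2\nu_i}.$$
At $i=n$ the first term is at most $1/(T\ln^2T)$. The second has the claimed form, because $\nu_n\ge n-n_0$ and $m(n-n_0)=T\big(1-O(\ln\ln T/\sqrt{\ln T})\big)$.

In this error-free process, the vector that client $k$ rounds has second moment at most $4L^2r_J^2+\alpha_k^2/m=O(T^{-1}\ln^6T)$. By Markov's inequality, it leaves the range with probability $O(\ln^{-10}T)$. So the actual process coincides with the error-free one except with probability $O(n\ln^{-10}T)$. All iterates lie in $\mathcal B_J$, so this event adds at most $4r_J^2\cdot O(n\ln^{-10}T)=O(1/(T\ln^3T))$. ∎

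## V. Optimality of ME-CWFL

### A. Lower Bounds for All Schemes

A *cut for client $k$* is either its uplink, or the set of links leaving a proper subset of the heads that contains the head of $k$.

**Theorem 2.** Consider any schemes, one for each $T$. Fix any instance and any $s>0$.

(a) Let $\mathcal L$ be a cut for client $k$. For almost every tilt of $k$, if every head has mean-square error $O(T^{-s})$, with a constant that may depend on the tilt, then
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{e\in\mathcal L}\mathcal E_e\ge sd .$$

(b) Split the clusters into two non-empty sides, and let $\mathcal L$ contain all links between the sides, in both directions. Tilt one client on side 1 by $a$ and one on side 2 by $b$, where $a$ and $b$ range over two open balls. If every head has mean-square error $O(T^{-s})$ uniformly in $(a,b)$, then
$$\liminf_{T\to\infty}\ \sup_{a,b}\ \frac1{\ln T}\sum_{e\in\mathcal L}\mathcal E_e\ge s(2d+1).$$

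(c) Whatever energy is spent, the supremum over instances of the mean-square error of any head is at least
$$\frac1{K^2\mu^2}\sum_k\frac{\alpha_k^2}{T+\pi^2\alpha_k^2/G^2}=\frac{\bar\alpha^2}{\mu^2T}-O(T^{-2}).$$

Part (a) is a rate-distortion and cut-set argument, and part (c) is classical. Part (b) exceeds the cut-set bound. It shows that a scheme near that bound can be misled by a moderately unlikely noise pattern, under which each side sees a typical run. A related limitation for two messages with noisy feedback appears in [17].

*Proof of (a).* Let $F$ be the untilted objective. Let the tilt $b$ be uniform on a set $\mathcal V$ of positive volume, on which the errors are at most $\delta$ and $\sum_{\mathcal L}\mathcal E_e\le\mathcal E$.

For a head $c$ beyond the cut, put $\hat b=-K\nabla F(\theta_c^T)$. Smoothness gives $\mathbb E\|\hat b-b\|^2\le K^2L^2\delta$. Gaussians maximize entropy for a given second moment, so

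$$I(b;\hat b)\ge\ln\operatorname{vol}\mathcal V-\frac d2\ln\frac{2\pi eK^2L^2\delta}{d}. \tag{11}$$

Let $U$ collect the seed, all mini-batches, and all noises except those on $\mathcal L$. List in time order the vectors $Y_t=X_t+w_t$, where $X_t$ is an input of a link of $\mathcal L$ and $w_t$ is its noise, of variance $\sigma_t^2$ per coordinate. Everything observed beyond the cut is a function of $(U,Y)$. This includes the superposition in (1), because the other clients' inputs are themselves functions of $U$ and earlier $Y_t$. Each $w_t$ is independent of $(b,U,X_t)$ and of the earlier outputs. With $h$ denoting differential entropy,
$$I(b;\hat b)\le I(b;Y\mid U)\le\sum_t\big(h(Y_t)-h(w_t)\big)\le\sum_t\frac{\mathbb E\|X_t\|^2}{2\sigma_t^2}\le\frac{\mathcal E}2 .$$
Together with (11), this gives $\operatorname{vol}\mathcal V=O(\delta^{d/2}e^{\mathcal E/2})$.

If a tilt violates (a), there are rationals $s'<s''$ and an integer $T_1$ such that, for all $T\ge T_1$, its errors are at most $T^{-s''}$ and its cut energy is at most $s'd\ln T$. For fixed $(s',s'',T_1)$, such tilts have volume $O(T^{-(s''-s')d/2})$ for every $T\ge T_1$, and hence volume zero. A countable union finishes the proof. ∎

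For (b) we use three standard facts. Let $dY=\xi\,dt+dZ$, where $Z$ is a Brownian motion and $\xi$ is a bounded function of an independent message and the past of $Y$. Let $u(t)$ be the conditional mean of $\xi(t)$ given the past of $Y$.

- **(F1)** $Y-\int u\,dt$ is a Brownian motion in the filtration of $Y$ [19].
- **(F2)** The mutual information between the message and $Y$ is $\frac12\mathbb E\int(\xi^2-u^2)\,dt$ [20].
- **(F3)** If $v$ is bounded and adapted to a filtration in which $Z$ is Brownian, the law of $Z+\int v\,dt$ has relative entropy at most $\frac12\mathbb E\int v^2dt$ with respect to Wiener measure [21].

*Proof of (b).* Let $\delta=O(T^{-s})$ bound the errors, and let $\mathcal E$ be the supremum of the cut energy. Fix $M\ge2$ and balls $\mathcal V_1,\dots,\mathcal V_M$ in the range of $a$, at mutual distance more than $2r>0$. In this proof, constants may depend on these choices and on the instance, but not on $T$. Under the law $\mathbb P_i$, let $a$ be uniform on $\mathcal V_i$, and let $b$ be independent and uniform on its ball. Define $U$ as in (a).

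*Step 1: continuous time.* Scale the noises on $\mathcal L$ to unit variance, and list the scalar uses of these links in time order. Represent each use by a unit time interval on which $dY=\xi\,dt+dZ$, with $\xi$ equal to the input. The channel output is the increment of $Y$ over the interval. The power limit makes $\xi$ bounded.

Let $\mathsf T_1$ and $\mathsf T_2$ be the times at which sides 1 and 2 send. Given $U$, the input on $\mathsf T_1$ is a function $\xi_1(a,Y)$ of $a$ and the earlier increments on $\mathsf T_2$. The input $\xi_2(b,Y)$ on $\mathsf T_2$ is described symmetrically. The likelihood of $Y$ with respect to Wiener measure is $\Lambda_1(a,Y)\Lambda_2(b,Y)$, where
$$\Lambda_\tau=\exp\int_{\mathsf T_\tau}\big(\xi_\tau\,dY-\tfrac12\xi_\tau^2\,dt\big),\qquad\tau=1,2.$$
So $a$ and $b$ are conditionally independent given $U$ and the path of $Y$ up to any time.

*Step 2: the energy not spent on information.* Let $u_i(t,Y)$ be the $\mathbb P_i$-conditional mean of $\xi(t)$ given $U$ and the past of $Y$. For a head $c$ on side 2, put $\hat a=-K\nabla F(\theta_c^T)-b$. Then $\mathbb E_i\|\hat a-a\|^2\le K^2L^2\delta$. A head on side 1 similarly yields an estimate of $b$. By conditional independence and (11),
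$$I(a,b;Y\mid U)=I(a;Y,b,U)+I(b;Y,a,U)\ge d\ln(1/\delta)-O(1).$$
By (F2), for every $i$,

$$\mathbb E_i\int u_i^2\,dt\le X:=\mathcal E-2d\ln(1/\delta)+O(1). \tag{12}$$

*Step 3: a common driving noise.* On each unit interval, $u_i$ is the mean of a bounded variable under an exponential tilt by the current increment of $Y$. It is therefore bounded, and Lipschitz in that increment. Let $B$ be a Brownian motion independent of $U$. Solving interval by interval, each equation
$$dY^i=u_i(t,Y^i)\,dt+dB$$
has a unique strong solution. By (F1), $(U,Y^i)$ has the law of $(U,Y)$ under $\mathbb P_i$.

From now on, $u_i$ means $u_i(t,Y^i)$. In any Hilbert space, $\sum_{i,j}\|u_i-u_j\|^2\le2M\sum_i\|u_i\|^2$. So (12) gives a pair $i\ne j$ with

$$\frac12\,\mathbb E\int(u_i-u_j)^2dt\le\frac M{M-1}X. \tag{13}$$

*Step 4: splicing two runs.* Given $(U,B)$, draw $a$ from its $\mathbb P_i$-posterior given $(U,Y^i)$. Independently, draw $b$ from its $\mathbb P_j$-posterior given $(U,Y^j)$. Call the joint law $\mathbb Q$. The law of $(U,B)$ is unchanged, so (13) holds under $\mathbb Q$. Moreover, $(U,b,Y^j)$ has the law of $(U,b,Y)$ under $\mathbb P_j$.

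By Itô's formula, the average of $\Lambda_1(a,Y^i)$ over $a\in\mathcal V_i$ is $\exp\int_{\mathsf T_1}(u_i\,dY^i-\frac12u_i^2dt)$. The analogous identity holds for $\Lambda_2(b,Y^j)$, with $u_j$ on $\mathsf T_2$. By Bayes' rule, the product of the two posterior densities, relative to the priors, is
$$\exp\int\big(\psi\,dB-\tfrac12\psi^2dt\big),\qquad\psi=\begin{cases}\xi_1(a,Y^i)-u_i&\text{on }\mathsf T_1,\\ \xi_2(b,Y^j)-u_j&\text{on }\mathsf T_2.\end{cases}$$
For fixed $(a,b,U)$, the process $\psi$ is bounded and adapted, so this density has mean one over $B$. Hence $(a,b,U)$ has the same law under $\mathbb Q$ as under $\mathbb P_i$. By Girsanov's theorem, $Z=B-\int\psi\,dt$ is a $\mathbb Q$-Brownian motion given $(a,b,U)$.

Define $\tilde Y$ by $d\tilde Y=dY^j$ on $\mathsf T_1$ and $d\tilde Y=dY^i$ on $\mathsf T_2$. Each side's input uses only the increments that this side receives. So $\xi_1(a,\tilde Y)=\xi_1(a,Y^i)$ and $\xi_2(b,\tilde Y)=\xi_2(b,Y^j)$. It follows that
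$$d\tilde Y=\xi(a,b,\tilde Y)\,dt+dZ\pm(u_j-u_i)\,dt,$$
with the plus sign on $\mathsf T_1$ and the minus sign on $\mathsf T_2$. Thus $\tilde Y$ is a run of the scheme whose noise has an added drift. By (F3), (13) and data processing, the $\mathbb Q$-law of $(a,b,U,\tilde Y)$ has relative entropy at most $MX/(M-1)$ with respect to $\mathbb P_i$.

*Step 5: conclusion.* Consider the event that $\hat a$ lies within distance $r$ of $\mathcal V_j$. It depends only on $U$, $b$ and the increments on $\mathsf T_1$. In the spliced run it therefore has its $\mathbb P_j$-probability, which is $1-O(\delta)$ by Markov's inequality. Under $\mathbb P_i$ it has probability $O(\delta)$. By data processing, the relative entropy is at least $\ln(1/\delta)-O(1)$. With (12),
$$\mathcal E\ge\Big(2d+1-\frac1M\Big)\ln\frac1\delta-O(1).$$
Let $T\to\infty$, and then $M\to\infty$. ∎

*Proof of (c).* Take $f_k(\theta)=\frac\mu2\|\theta\|^2+\langle b_k,\theta\rangle$, with additive gradient noise $\mathcal N(0,\alpha_k^2I/d)$. Each query reveals only $b_k$ plus noise, and $\theta^*=-\sum_kb_k/(K\mu)$.

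Give the coordinates of the $b_k$ independent squared-cosine priors on $[-G/\sqrt d,G/\sqrt d]$. Each prior has Fisher information $\pi^2d/G^2$. The van Trees inequality [22] bounds a Bayes risk below by the reciprocal of the sum of the sample and prior Fisher informations. For one coordinate, this bound is $\alpha_k^2/\big(d(T+\pi^2\alpha_k^2/G^2)\big)$. The coordinates stay independent given all the observations, so their posterior variances add. ∎

### B. Benefits of ME-CWFL

*Client energy.* For $0<s\le1$, run ME-CWFL with horizon $\lceil T^s\rceil$. On regular instances it gives error $O(T^{-s})$ with energy at most $(s(d+\varepsilon)+o(1))\sigma_c^2\ln T$ at each client of cluster $c$. By Theorem 2(a), the coefficient $sd$ is exact for almost every tilt of every instance. In comparison, CWFL transmits at power up to $P_1$ in each of $T/E$ rounds.

*Cluster-head energy.* For quadratic losses, Lemma 2 holds with $j_0=1$, so (7) is uniform over tilts. If the heads form a tree, each edge is a cut of the kind in Theorem 2(b). For error $O(1/T)$ on this class, the optimal coefficient of an edge therefore lies in $[2d+1,\,2d+2]$. On average, each direction costs strictly more than an uplink.

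*Accuracy.* By Theorem 2(c), the leading constant in (6) cannot be improved. With equal variances $\alpha_k^2$, it is smaller than the leading constant in (2) by a factor of at least $8K/K_c$. It is at most a quarter of the constant in [4], although here the links between heads are noisy.

## VI. Conclusions

In the clustered wireless network of [1], the rate $O(1/T)$ needs energy $d\sigma^2\ln T$ per client to first order. ME-CWFL approaches this threshold while keeping the minimax error constant at every head. The noisy links between heads carry a strictly positive surcharge over the cut-set bound, which we determine within a factor of two on trees.

The results are asymptotic in $T$, and we report no experiments. The scheme uses the horizon and the system parameters, and $T_0$ may be very large. It relies on the error-free downlink and the non-fading channels of [1]. On irregular instances we prove only $O(\ln T)$ energy. The best constant for those instances remains open, as do the exact surcharge between heads and the best use of head graphs with cycles.
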